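\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\un}{\underline}
\newcommand{\wh}{\widehat}
\newcommand{\deq}{\stackrel{\rm d}{=}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[An inverse problem for queues with resetting]{An inverse problem for multi-server queues with random resetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the stationary distribution of the residual workloads in a queue with random resetting at arrival times determines the resetting probability, the interarrival distribution and the service distribution. Interarrival and service times are assumed positive and independent. With one server the answer is always negative.

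For the GI/GI/$r$ queue with $2\le r<\infty$, we prove that the service distribution is determined under a Cram\'er condition. The other two unknowns are then determined as well, provided that the service tail is not mean-periodic. With phase-type service, an interarrival distribution of infinite support is never determined.

For the GI/GI/$\infty$ queue, all three unknowns are determined whenever service times are unbounded and interarrival times can be arbitrarily short. No moment or smoothness assumption is needed. When only one of these two conditions holds, we find all inputs that have the given stationary distribution.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns queues that are emptied with probability $q$ at each arrival time. Huang, Pang, Stuhl and Suhov \cite{HPSS} introduced GI/GI/$1$, GI/GI/$r$ and GI/GI/$\infty$ models of this kind. They expressed the stationary distribution of the residual workload vector as a series built from $q$, the interarrival distribution $A$ and the service distribution $B$. We ask whether this map can be inverted. An observer who knows the law of what a single arriving job sees, but has no record of arrivals, departures or resettings, would like to recover $(q,A,B)$. Throughout, interarrival times $U$ and service times $V$ are positive and independent.

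With one server recovery is impossible, because the Lindley recursion involves only $V-U$. The pairs $(U,V)$ and $(U+1,V+1)$ give the same waiting times.

A second server changes the answer. For $2\le r<\infty$, suppose that the Cram\'er condition $1<(1-q)\E e^{\gamma(V-rU)}<\infty$ holds for some $\gamma>0$. Then the stationary distribution determines $B$. It also determines $q$ and $A$ if the tail of $B$ is not mean-periodic, that is, if its translates satisfy no nontrivial linear relation given by a finite measure; see Theorem~\ref{thm-r}. Both conditions hold for gamma service of non-integer shape and for Weibull service of shape greater than one. The service distribution is read off from the differences between the workloads when their sum is large. Some condition on $B$ is needed to recover $A$: by Proposition~\ref{prop-PH}, phase-type service leaves every $A$ of infinite support undetermined.

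With infinitely many servers neither condition on $B$ is needed. If $V$ is unbounded and $U$ takes arbitrarily small values, then $(q,A,B)$ is determined. If only one of these properties holds, Theorem~\ref{thm-inf} describes the remaining ambiguity exactly. Exponential, heavy-tailed and singular distributions are all covered. The main difficulty is a heavy tail with no regularity. We treat it by extracting exponential functions of every rate from the generating function of the number of long residual workloads.

In both theorems the hypotheses concern the true input only. The competing input is arbitrary and may have a different resetting probability.

\medskip
{\it A review of the literature.}
The closest results that we know of concern one server. Chaumont and Doney \cite{CD} conjectured, and proved in several cases, that a random walk able to step upwards is determined by its upward space-time Wiener--Hopf factor. Kwa\'snicki \cite{Kw} proved the conjecture. In the present language, the stationary waiting-time distributions for \emph{all} $q\in(0,1)$ together determine the law of $V-U$, provided that $\P(V>U)>0$. Our results use one unknown value of $q$ and separate $U$ from $V$. Two ideas come from those papers. The absence of linear relations among translates is used as a uniqueness condition in \cite[Section 3]{CD}. The meromorphic continuation in our Lemma~\ref{lem-pole} follows \cite[Lemma 4]{Kw}.

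Identification of queues with several servers from their output processes goes back to \cite{KL,Ross}. Inverse and statistical problems for queues are surveyed in \cite{ANT,BKV}; see \cite{JK} for recent work with M/G/1 workload observations. Exponential tilting is a standard tool for multi-server queues \cite{SS}. The chain $x\mapsto|x-V|$ in Lemma~\ref{lem-gap} is the classical reflected random walk \cite{Feller}, and \eqref{eq-ell} is an integrated Cauchy functional equation \cite{LR}. We know of no earlier theorem that recovers general interarrival and service distributions of a multi-server queue from one stationary distribution.

\medskip
{\it Organization of the paper.}
Section~\ref{sec-r} fixes the notation and treats finitely many servers. Section~\ref{sec-inf} treats infinitely many. Section~\ref{sec-end} lists the cases left open, and Section~\ref{sec-app} contains the proofs of two analytic lemmas.

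\section{The GI/GI/$r$ queue with random resetting}\label{sec-r}

An \emph{input} is a triple $(q,A,B)$, where $q\in(0,1)$ and $A,B$ are probability measures on $(0,\infty)$. All interarrival times $U_n\sim A$ and service times $V_n\sim B$ are independent. We write
\[
s=1-q,\qquad b(x)=\P(V>x),\qquad u_*=\inf\supp A,\qquad v_*=\sup\supp B\le\infty .
\]
Primes refer to a second input $(q',A',B')$.

Without resetting, the ordered workloads follow the Kiefer--Wolfowitz recursion
\[
\un W_{n+1}=\big[\mathcal R(\un W_n+V_n\un e)-U_n\un 1\big]^+,\qquad \un W_0=\un 0 .
\]
Here $\un e=(1,0,\dots,0)$, $\un 1=(1,\dots,1)$, and $\mathcal R$ sorts the entries increasingly. With resetting, each step is replaced by a jump to $\un 0$ with probability $q$. The stationary distribution is \cite{HPSS}
\begin{equation}\label{eq-series}
\pi_r(q,A,B)=\sum_{n\ge0}qs^n\,\P(\un W_n\in\cdot\,).
\end{equation}
It is unique, since two copies of the chain can be coupled at the first resetting.

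For a finite signed measure $D$ and a bounded Borel function $f$ on $[0,\infty)$, put
\[
\wh D(z)=\int e^{-zt}D(dt)\quad(\Re z\ge0),\qquad (Df)(x)=\int f(x+t)\,D(dt)\quad(x\ge0).
\]
Composition of these operators corresponds to convolution of measures. The total variation of $D$ is $\|D\|$. We say that $D$ \emph{annihilates} $f$ if $Df\equiv0$, and that $f$ is \emph{mean-periodic} if some $D\ne0$ annihilates it. We use the following classical facts; see \cite{Garnett,Mik,Widder}.
\begin{itemize}
\item[(F1)] If $D\ne0$, then $\wh D(it)\ne0$ for almost every real $t$. Also, for each $\lambda>0$, the numbers $\wh D(k\lambda)$, $k\ge1$, are not all zero.
\item[(F2)] If $\wh D(a)=O(e^{-ma})$ as $a\to+\infty$, then $D$ vanishes on $[0,m)$.
\item[(F3)] (Titchmarsh.) If $f$ has bounded support, $D\ne0$ and $Df\equiv0$, then $f=0$ almost everywhere on $(\inf\supp D,\infty)$.
\item[(F4)] (Landau.) The Laplace transform of a nonnegative function is singular at its abscissa of convergence, when this is finite.
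\end{itemize}

\subsection{Identification of the input}

\begin{theorem}\label{thm-r}
Let $2\le r<\infty$, and suppose that $\pi_r(q,A,B)=\pi_r(q',A',B')$.
\begin{itemize}
\item[(i)] If
\begin{equation}\label{eq-cramer}
1<(1-q)\,\E e^{\gamma_1(V-rU)}<\infty\quad\text{for some }\gamma_1>0,
\end{equation}
then $B'=B$.
\item[(ii)] If $B'=B$ and $b$ is not mean-periodic, then $q'=q$ and $A'=A$.
\end{itemize}
\end{theorem}

Two lemmas accompany the theorem; both are proved in the Appendix. The first says that a reflected random walk is determined by any one of its stationary distributions.

\begin{lemma}\label{lem-gap}
Let $G\ge0$, and let $V,V'>0$ be random variables independent of $G$. If $|G-V|\deq G\deq|G-V'|$, then $V\deq V'$.
\end{lemma}

The second gives a test for the hypothesis of (ii), and is needed again in Section~\ref{sec-inf}. For a nonincreasing $f:[0,\infty)\to(0,\infty)$, set
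\[
I_f(z)=\int_0^\infty e^{zx}f(x)\,dx,\qquad \lambda(f)=\sup\{a\in\RR:I_f(a)<\infty\}\in[0,\infty].
\]

\begin{lemma}\label{lem-pole}
Let $f$ be positive, nonincreasing and mean-periodic, with $\lambda(f)>0$. Then $\lambda(f)<\infty$, and $I_f$ has a pole at $\lambda(f)$. Every $D$ that annihilates $f$ satisfies $\wh D(\lambda(f))=0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-r}]
Let $\un W=(W_1,\dots,W_r)$ have the common stationary distribution. Put
\[
\Sigma(\un w)=w_1+\dots+w_r,\qquad Z(\gamma)=\E e^{\gamma\Sigma(\un W)},\qquad \phi(\gamma)=\E e^{\gamma(V-rU)} .
\]
Steps 1--3 prove (i), and Step 4 proves (ii).

\smallskip
\emph{Step 1: exponential moments.}
By \eqref{eq-cramer} and convexity, there is $\gamma_*\in(0,\gamma_1)$ such that $s\phi(\gamma_*)=1$ and $s\phi<1$ on $[0,\gamma_*)$.

If the smallest entry $W_{n1}$ of $\un W_n$ is zero, then no job is waiting. In that case $\Sigma(\un W_n)$ is bounded by a sum of at most $r-1$ of the variables $V_0,\dots,V_{n-1}$. Hence
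\[
\E\big[e^{\gamma_1\Sigma(\un W_n)};W_{n1}=0\big]\le\big((n+1)\,\E e^{\gamma_1V}\big)^{r-1},
\]
and \eqref{eq-series} gives
\begin{equation}\label{eq-C0}
C_0:=\E\big[e^{\gamma_1\Sigma(\un W)};W_1=0\big]<\infty .
\end{equation}
Let $0<\gamma<\gamma_*$ and $z_n=\E e^{\gamma\Sigma(\un W_n)}$. When $W_{n+1,1}>0$, the total workload changes by exactly $V_n-rU_n$. Thus $z_{n+1}\le\phi(\gamma)z_n+C(n+2)^{r-1}$, which implies $Z(\gamma)<\infty$. The change is always at least $V_n-rU_n$, so $Z(\gamma)\ge q+s\phi(\gamma)Z(\gamma)$. Therefore
\begin{equation}\label{eq-Z}
Z(\gamma)\to\infty\quad\text{as }\gamma\uparrow\gamma_* .
\end{equation}

\smallskip
\emph{Step 2: the tilted stationarity equation.}
This step uses only stationarity and the properties of $\un W$ just proved, so it applies to both inputs. Let $\un Y=\un W+V\un e-U\un 1$, with $\un W,U,V$ independent, and let $0<\gamma<\gamma_*$. For a symmetric function $\Phi$ on $\RR^r$ that is bounded or nonnegative, stationarity gives
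\begin{align}
s\,\E\big[e^{\gamma\Sigma(\un Y)}\Phi(\un Y);\min\un Y>0\big]&=\E\big[e^{\gamma\Sigma(\un W)}\Phi(\un W);W_1>0\big],\label{eq-int}\\
s\,\E\big[e^{\gamma\Sigma(\un Y)};\min\un Y\le0\big]&\le\E\big[e^{\gamma\Sigma(\un W)};W_1=0\big]\le C_0.\label{eq-bd}
\end{align}
In \eqref{eq-bd} we used $\Sigma(\un Y)\le\Sigma(\un Y^+)$. Taking $\Phi=1$ shows that $\phi(\gamma)<\infty$.

Let $\un W^\gamma$ and $V^\gamma$ be independent, with the laws of $\un W$ and $V$ reweighted by $e^{\gamma\Sigma(\un w)}$ and $e^{\gamma v}$ and normalized. Suppose that $\Phi$ is bounded, symmetric, and unchanged by adding multiples of $\un1$. Then \eqref{eq-int} and \eqref{eq-bd} yield
\begin{equation}\label{eq-tilt}
\big|\E\Phi(\un W^\gamma)-s\phi(\gamma)\,\E\Phi(\un W^\gamma+V^\gamma\un e)\big|\le\frac{2C_0\sup|\Phi|}{Z(\gamma)} .
\end{equation}
With $\Phi=1$ and \eqref{eq-Z}, we get $s\phi(\gamma)\to1$ as $\gamma\uparrow\gamma_*$. By monotone convergence $\E e^{\gamma_*V}<\infty$, and so $V^\gamma$ converges in law to $V^{\gamma_*}$.

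Put $G^\gamma=W^\gamma_J-W^\gamma_1$, where $J$ is independent and uniform on $\{2,\dots,r\}$. For an even function $h$, let $\Phi_h(\un w)=\sum_{i<j}h(w_i-w_j)$. Adding $V^\gamma\un e$ affects only the pairs that contain the index $1$. Hence
\begin{equation}\label{eq-pair}
\E\Phi_h(\un W^\gamma+V^\gamma\un e)-\E\Phi_h(\un W^\gamma)=(r-1)\big[\E h(G^\gamma-V^\gamma)-\E h(G^\gamma)\big].
\end{equation}
For bounded $h$, \eqref{eq-tilt} shows that both sides tend to zero as $\gamma\uparrow\gamma_*$.

\smallskip
\emph{Step 3: passage to the limit.}
Take $h(x)=x^2$ and use the unprimed input. Since $\Phi_h\le r^2\Sigma^2$ on $[0,\infty)^r$, Step 1 gives $\E\Phi_h(\un W^\gamma)<\infty$ and
\[
C_1:=\E\big[e^{\gamma_*\Sigma(\un W)}\Phi_h(\un W);W_1=0\big]<\infty.
\]
From \eqref{eq-int}, $s\phi(\gamma)\le1$ and $Z(\gamma)\ge1$, we obtain
$\E\Phi_h(\un W^\gamma)\le\E\Phi_h(\un W^\gamma+V^\gamma\un e)+C_1$. By \eqref{eq-pair},
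\[
2\,\E G^\gamma\,\E V^\gamma\le\E (V^\gamma)^2+C_1 .
\]
Here $\E V^\gamma\ge\E V>0$, and $\E(V^\gamma)^2$ stays bounded because $\gamma_*<\gamma_1$. The family $(G^\gamma)$ is therefore tight.

Let $G$ be a limit in law along a sequence $\gamma\uparrow\gamma_*$. It is the same for both inputs. Applying \eqref{eq-pair} to bounded continuous even functions gives
\[
|G-V^{\gamma_*}|\deq G\deq|G-(V')^{\gamma_*}| .
\]
By Lemma~\ref{lem-gap} the two tilted service distributions agree. Removing the tilt gives $B'=B$.

\smallskip
\emph{Step 4: the arrivals.}
Assume that $B'=B$, and put $D=sA-s'A'$. Let $f_i(x)=\P(W_i>x)$, and let $g_i$ be the tail of the $i$th entry of $\mathcal R(\un W+V\un e)$. Stationarity says that $f_i=sAg_i=s'A'g_i$. So $Dg_i=0$, and then $Df_i=sADg_i=0$. Since
\[
\sum_{i=1}^rg_i(x)=\P(W_1+V>x)+\sum_{i=2}^rf_i(x),
\]
the measure $D$ annihilates the tails of both $W_1$ and $W_1+V$.

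Let $\zeta$ be the image of $\P(W_1\in dw)\,D(du)$ under $(w,u)\mapsto u-w$. For $x\ge0$ we have $\zeta((-\infty,-x))=Df_1(x)=0$, so $\zeta$ is carried by $[0,\infty)$. Moreover,
\[
(\zeta b)(x)=\int\P(W_1+V>x+u)\,D(du)=0 .
\]
As $b$ is not mean-periodic, $\zeta=0$. Thus $\wh D(it)\,\E e^{itW_1}=0$ for all real $t$, and $D=0$ by (F1). Comparing total masses gives $s=s'$, and hence $A=A'$.
\end{proof}

\begin{example}\label{ex-r}
Suppose that $V$ is unbounded and has all exponential moments, as for a Weibull law of shape greater than one. Then $\phi(\gamma)\to\infty$, so \eqref{eq-cramer} holds for every $q$, $A$ and $r$. By Lemma~\ref{lem-pole}, $b$ is not mean-periodic.

For a gamma law, $zI_b(z)+1=(1-z/\theta)^{-\alpha}$, and \eqref{eq-cramer} again always holds. If $\alpha$ is not an integer, then $\theta$ is not a pole, so $b$ is not mean-periodic. In both cases $\pi_r$ determines the whole input for $2\le r<\infty$.
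\end{example}

\subsection{Phase-type service}

\begin{prop}\label{prop-PH}
Let $2\le r<\infty$. If $B$ is of phase type and $A$ has infinite support, then $\pi_r(q,A',B)=\pi_r(q,A,B)$ for some $A'\ne A$.
\end{prop}

\begin{proof}
Describe the system by the number of jobs and the phases of the busy servers. Given this state, the law of the workload vector does not involve $A$. Start just after an arrival in the stationary regime, and suppress later arrivals and resettings. Let $\mathbf p_n(u)$ be the row vector, indexed by phases, of the probabilities that $n$ jobs remain at time $u$.

While all servers are busy, let $\mathbf Q_1$ be the matrix of rates of transitions with a departure, and let $\mathbf Q_0$ be the rest of the generator of the phases. Let $\mathbf P_k(u)$ be the corresponding transition matrix with $k$ departures in time $u$.

The post-arrival chain rises by at most one level per step. Its transition matrix from a level $n\ge r$ to a level $n+1-k\ge r+1$ is $s\int\mathbf P_k\,dA$, which does not depend on $n$. The last-exit decomposition of \cite[Chapter 1]{Neuts} therefore gives $\mathbf p_{n+1}(0)=\mathbf p_n(0)\mathbf H$ for $n\ge r$. Here $\mathbf H$ counts the expected visits to level $n+1$, starting from level $n$, before the next visit to a level at most $n$. It is finite because of resetting. Consequently,
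\[
\mathbf p_n(u)=\mathbf p_r(0)\mathbf H^{n-r}\mathbf X(u)\quad(n\ge r),\qquad \mathbf X(u)=\sum_{k\ge0}\mathbf H^k\mathbf P_k(u).
\]
The series converges because the number of departures is dominated by a Poisson variable. It satisfies $\frac{d}{du}\mathbf X=\mathbf X\mathbf Q_0+\mathbf H\mathbf X\mathbf Q_1$. Together with the forward equations for $\mathbf p_0,\dots,\mathbf p_{r-1}$, this is a finite linear system. So the entries of all the $\mathbf p_n(\cdot)$, together with the constant $1$, span a finite-dimensional space $\mathcal E$.

Since $A$ has infinite support, there is a nonzero $g\in L^\infty(A)$ with $|g|\le1$ and $\int fg\,dA=0$ for all $f\in\mathcal E$. Put $A'=(1+g)A$. Then $\int\mathbf p_n\,dA'=\int\mathbf p_n\,dA$ for every $n$, so the stationary law of the chain for $A$ is also stationary for $A'$.
\end{proof}

\section{The GI/GI/$\infty$ queue with random resetting}\label{sec-inf}

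With infinitely many servers, the state is the list of positive residual service times found by an arrival. The series \eqref{eq-series} remains valid \cite{HPSS}. Numbering the jobs backwards in time, we see that $\pi_\infty(q,A,B)$ is the law of the ordered list of the positive numbers among
\begin{equation}\label{eq-points}
V_i-(U_1+\dots+U_i),\qquad 1\le i\le N .
\end{equation}
Here $N$ is independent of the other variables, and $\P(N\ge n)=s^n$. Define
\[
R=\sum_{n\ge1}s^nA^{*n}.
\]
Then $\|R\|=s/q$ and $\inf\supp R=u_*$. Since $\delta_0+R$ is the convolution inverse of $\delta_0-sA$, the restrictions of $R$ and $sA$ to any interval $(0,v)$ determine each other.

\subsection{Identification of the input}

\begin{theorem}\label{thm-inf}
Let $(q,A,B)$ and $(q',A',B')$ be inputs.
\begin{itemize}
\item[(i)] Suppose that $v_*=\infty$. Then $\pi_\infty(q,A,B)=\pi_\infty(q',A',B')$ if and only if there is $c>0$ such that
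\[
R'=cR\qquad\text{and}\qquad b=cb'\ \text{ on }[u_*,\infty).
\]
If in addition $q'=q$, this forces $c=1$ and $A'=A$.
\item[(ii)] Suppose that $u_*=0$. Then $\pi_\infty(q,A,B)=\pi_\infty(q',A',B')$ if and only if
\[
B'=B\qquad\text{and}\qquad (1-q')A'=(1-q)A\ \text{ on }(0,v_*).
\]
\end{itemize}
In particular, if $u_*=0$ and $v_*=\infty$, then $\pi_\infty(q,A,B)$ determines $(q,A,B)$.
\end{theorem}

\begin{remark}\label{rem-thin}
The constant $c$ cannot be omitted. A job with $V\le u_*$ is never seen by a later arrival. If $c=b(u_*)<1$, deleting these jobs gives a different input with the same stationary distribution. In it, $B'$ is the law of $V$ given $V>u_*$, and $s'A'=\sum_{n\ge1}c(1-c)^{n-1}s^nA^{*n}$.

When neither hypothesis holds, further ambiguities can occur. If $v_*\le2u_*$, only the most recent job can be seen, and $(U,V)$ may be replaced by $(U+1,V+1)$.
\end{remark}

\subsection{Factorial moments}

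For $\un x\in[0,\infty)^k$, let $M_k(\un x)$ be the expected number of ordered $k$-tuples of distinct jobs whose residual times exceed $x_1,\dots,x_k$, respectively. Set $M_0=1$. Ordering the $k$ indices in \eqref{eq-points} gives
\begin{equation}\label{eq-M}
M_k(\un x)=\sum_{\sigma\in S_k}\int\prod_{j=1}^kb(x_{\sigma(j)}+t_1+\dots+t_j)\,R(dt_1)\cdots R(dt_k).
\end{equation}
Writing $\un x^{(j)}$ for $\un x$ with its $j$th entry removed, we obtain
\begin{equation}\label{eq-rec}
M_k(\un x)=\int\sum_{j=1}^kb(x_j+t)\,M_{k-1}(\un x^{(j)}+t\un1)\,R(dt).
\end{equation}
In particular $M_1=Rb$, and therefore
\begin{equation}\label{eq-sand}
R((0,t])\,b(x+t)\le M_1(x)\le\|R\|\,b(x),\qquad x,t\ge0 .
\end{equation}

The number of jobs is at most $N$, which has an exponential moment. Hence $\pi_\infty$ and the sequence $(M_k)$ determine each other. Formula \eqref{eq-M} is unchanged when $(R,b)$ is replaced by $(cR,b/c)$. It involves $b$ only on $[u_*,\infty)$ and $R$ only on $(0,v_*)$. This proves the ``if'' statements of Theorem~\ref{thm-inf}.

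We next record a consequence of $M_1=M_1'$ and $M_2=M_2'$. Let $R_1$, $R_2$ and $R_{12}$ be the images of $R$ under $t\mapsto(t,0)$, $(0,t)$ and $(t,t)$. Measures on $[0,\infty)^2$ act on functions by translation, as before, and $M_2=R_{12}(R_1+R_2)(b\otimes b)$. Apply $R_1'R_2'$ to $M_2=M_2'$ and use $R'b'=Rb$. This gives
\begin{equation}\label{eq-Gamma}
\begin{gathered}
\Gamma(b\otimes b)=0,\quad\text{where}\\
\Gamma=R_1'*R_2'*R_{12}*(R_1+R_2)-R_1*R_2*R_{12}'*(R_1'+R_2').
\end{gathered}
\end{equation}
With $\psi=\wh R/\wh R'$, the Laplace transform of $\Gamma$ at $a_1,a_2\ge0$ satisfies
\begin{equation}\label{eq-psi}
\frac{\wh\Gamma(a_1,a_2)}{\wh R'(a_1)\wh R'(a_2)\wh R'(a_1+a_2)}
=\wh R(a_1)\big[\psi(a_1+a_2)-\psi(a_2)\big]+\wh R(a_2)\big[\psi(a_1+a_2)-\psi(a_1)\big].
\end{equation}

\subsection{Unbounded service times}

Call a pair $(R,b)$ \emph{admissible} if $R$ is a nonzero finite measure on $(0,\infty)$ and $b:[0,\infty)\to(0,\infty)$ is nonincreasing with limit zero. For such pairs we define $M_k$ by \eqref{eq-M}. Relations \eqref{eq-rec}--\eqref{eq-psi} remain valid.

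\begin{prop}\label{prop-key}
Let $(R,b)$ be admissible.
\begin{itemize}
\item[(a)] If an admissible pair $(R',b')$ has the same functions $M_k$, then $R'=cR$ for some $c>0$.
\item[(b)] If a finite signed measure $D$ on $[0,\infty)$ satisfies $\int M_k(\un x+t\un1)\,D(dt)=0$ for all $k\ge1$ and $\un x\in[0,\infty)^k$, then $D=0$.
\end{itemize}
\end{prop}

\begin{proof}
We prove both assertions in each of three cases, which together cover every $b$.

\smallskip
\emph{Case 1: $b$ is not mean-periodic.}
By \eqref{eq-Gamma}, for each $y\ge0$ the measure $\int b(y+u)\,\Gamma(\cdot\,,du)$ annihilates $b$, so it is zero. This says that $\Gamma(E,\cdot\,)$ annihilates $b$ for each Borel set $E$. Hence $\Gamma=0$. Taking $a_2=0$ in \eqref{eq-psi} shows that $\psi$ is constant, which is (a). In (b), the case $k=1$ gives $(D*R)b=0$. So $D*R=0$, and $D=0$.

\smallskip
\emph{Case 2: $b$ is mean-periodic and $\lambda:=\lambda(b)>0$.}
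By Lemma~\ref{lem-pole}, $\lambda<\infty$ and $I_b(a)\to\infty$ as $a\uparrow\lambda$. For every $t\ge0$ it follows that
\[
\frac1{I_b(a)}\int_0^\infty e^{ax}b(x+t)\,dx=e^{-at}\Big(1-\frac1{I_b(a)}\int_0^te^{ay}b(y)\,dy\Big)\longrightarrow e^{-\lambda t}.
\]
The left side lies in $[0,1]$. Put $J_k(a,t)=\int e^{a(x_1+\dots+x_k)}M_k(\un x+t\un1)\,d\un x$. By \eqref{eq-M} and bounded convergence,
\begin{equation}\label{eq-abel}
\frac{J_k(a,t)}{I_b(a)^k}\longrightarrow k!\,e^{-k\lambda t}\prod_{j=1}^k\wh R(j\lambda)\qquad(a\uparrow\lambda),
\end{equation}
and the left side is at most $k!\,\|R\|^k$. In (b), integrating against $D$ gives $\wh D(k\lambda)=0$ for all $k\ge1$. So $D=0$ by (F1).

In (a), apply \eqref{eq-sand} to both pairs. It shows that $I_{b'}(a)$ is finite for $a<\lambda$ and tends to infinity as $a\uparrow\lambda$. Thus \eqref{eq-abel} also holds for the primed pair. Computing the limit of $J_k(a,0)/J_1(a,0)^k$ in both ways, we get
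\[
\prod_{j=1}^k\frac{\wh R(j\lambda)}{\wh R(\lambda)}=\prod_{j=1}^k\frac{\wh R'(j\lambda)}{\wh R'(\lambda)},\qquad k\ge1 .
\]
Hence $\wh R'(k\lambda)=c\wh R(k\lambda)$ for all $k\ge1$, with $c=\wh R'(\lambda)/\wh R(\lambda)$. By (F1), $R'=cR$.

\smallskip
\emph{Case 3: $\lambda(b)=0$.}
Write $P=R/\|R\|$ and $P'=R'/\|R'\|$. By \eqref{eq-sand}, $\lambda(M_1)=0$. So for each $n\ge2$ there is $x_n\ge n$ with
\[
M_1(x_n+n)\ge(1-1/n)\,M_1(x_n-n),
\]
since otherwise $M_1$ would decay exponentially. For $0\le t\le n$, \eqref{eq-sand} now gives
\[
\frac{1-1/n}{\|R\|}\le\frac{b(x_n+t)}{M_1(x_n)}\le\frac{1}{(1-1/n)\,R((0,n])},
\]
and the upper bound holds for all $t\ge0$. Therefore
\begin{equation}\label{eq-flat}
f_n(t):=\frac{\|R\|\,b(x_n+t)}{M_1(x_n)}\longrightarrow1\quad\text{pointwise and boundedly on }[0,\infty).
\end{equation}
The points $x_n$ depend only on $M_1$, so in (a) the same holds for the primed pair.

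Fix $a>0$ and put $z=1/\wh P(a)>1$. Define
\[
L_n(t)=\sum_{k\ge0}\Big(\frac z{M_1(x_n)}\Big)^k\frac{M_k((x_n+t)\un1)}{k!},\qquad t\ge0 .
\]
To see that this is finite, let $(\tau_j)$ be a random walk with step law $P$, and let $m=\lfloor k/2\rfloor$. For any $K,\theta>0$, splitting according to whether $\tau_m\le K$ gives
\[
\frac{M_k(\un0)}{k!\,\|R\|^k}=\E\prod_{j=1}^kb(\tau_j)\le b(0)^ke^{\theta K}\wh P(\theta)^m+b(0)^mb(K)^{k-m}.
\]
Both $\wh P(\theta)$ and $b(K)$ can be made arbitrarily small. Hence $(M_k(\un0)/k!)^{1/k}\to0$, and the series converges.

By \eqref{eq-rec},
\begin{equation}\label{eq-L}
L_n=1+zP(f_nL_n).
\end{equation}
By \eqref{eq-M} and \eqref{eq-flat}, the $k$th term of $L_n(0)$ tends to $z^k$. Thus $L_n(0)\to\infty$. The functions $L_n/L_n(0)$ are nonincreasing and take values in $[0,1]$. By Helly's theorem, a subsequence converges at every point to a nonincreasing function $\ell$ with $\ell(0)=1$. Bounded convergence in \eqref{eq-L} yields
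\begin{equation}\label{eq-ell}
\ell=zP\ell .
\end{equation}

Choose $t_0,t_1>0$ with $zP((0,t_0))\le\frac12$ and $\kappa:=zP((0,t_1])>1$. Then \eqref{eq-ell} gives
\[
\kappa\,\ell(x+t_1)\le\ell(x)\le\tfrac12\ell(x)+z\,\ell(x+t_0).
\]
So $\ell$ is everywhere positive and $\lambda(\ell)>0$. Since $\delta_0-zP$ annihilates $\ell$, Lemma~\ref{lem-pole} gives $z\wh P(\lambda(\ell))=1$. As $\wh P$ is strictly decreasing, $\lambda(\ell)=a$.

In (a), the functions $L_n$ also satisfy the primed version of \eqref{eq-L}, with the same $z$. Hence $\ell=zP'\ell$, and Lemma~\ref{lem-pole} gives $\wh P'(a)=1/z=\wh P(a)$. In (b), $D$ annihilates $L_n-1$ and hence $\ell$, so $\wh D(a)=0$. Since $a>0$ was arbitrary, we conclude that $P'=P$ and $D=0$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-inf}\,{\rm(i)}]
Suppose that the stationary distributions agree. Since $b>0$ everywhere, \eqref{eq-sand} shows that $b'>0$ everywhere. Proposition~\ref{prop-key}(a) gives $R'=cR$.

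Put $g=b-cb'$. The equality $M_1=M_1'$ says that $Rg=0$. Subtracting the two versions of \eqref{eq-rec} at the point $(x,\un y)\in[0,\infty)^{k+1}$ gives
\[
\int\Big[g(x+t)M_k(\un y+t\un1)+\sum_{j=1}^kg(y_j+t)\,M_k\big((x,\un y^{(j)})+t\un1\big)\Big]R(dt)=0 .
\]
Apply the operator $R$ in each of the variables $y_1,\dots,y_k$. The $j$th term of the sum depends on $y_j$ only through $g(y_j+t)$, so it vanishes. By \eqref{eq-M}, the function $M_k$ in the first term becomes the function $\widetilde M_k$ of the admissible pair $(R,Rb)$. Thus
\[
\int\widetilde M_k(\un y+t\un1)\,g(x+t)\,R(dt)=0\qquad\text{for all }k\ge1,\ \un y\text{ and }x .
\]
By Proposition~\ref{prop-key}(b), the measure $g(x+t)R(dt)$ is zero for every $x\ge0$. So for $R$-almost every $t$ we have $g(x+t)=0$ at all rational $x\ge0$. Such $t$ occur arbitrarily close to $u_*$, and $g$ is right-continuous. Hence $g=0$ on $[u_*,\infty)$.

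Finally, if $q'=q$, then $\|R'\|=\|R\|$ and $c=1$.
\end{proof}

\subsection{Arbitrarily short interarrival times}

\begin{proof}[Proof of Theorem~\ref{thm-inf}\,{\rm(ii)}]
Suppose that $u_*=0$ and that the stationary distributions agree. If $v_*=\infty$, part (i) and $b(0)=b'(0)=1$ give $c=1$, as required.

Now let $v_*<\infty$. By \eqref{eq-M}, $M_k(x\un1)>0$ exactly when $x+ku_*<v_*$, and likewise for the primed input. Taking $k=1,2$ shows that $u_*'=0$ and $v_*'=v_*$.

By (F3), every measure that annihilates $b$ vanishes on $[0,v_*)$. Using this in each variable of \eqref{eq-Gamma}, as in Case 1 above, we find that $\Gamma$ vanishes on $[0,v_*)^2$. Therefore
\[
|\wh\Gamma(a_1,a_2)|\le\|\Gamma\|\,e^{-v_*\min(a_1,a_2)} .
\]
Since $u_*=u_*'=0$, both $\wh R(a)$ and $\wh R'(a)$ are $e^{o(a)}$ as $a\to\infty$. Fix $m\in(0,v_*)$. Evaluating \eqref{eq-psi} at $(a,a)$ and then at $(a,2a)$ gives
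\begin{equation}\label{eq-23}
\psi(2a)=\psi(a)+O(e^{-ma}),\qquad\psi(3a)=\psi(a)+O(e^{-ma}).
\end{equation}

By the first relation, $\psi(2^na)$ converges locally uniformly on $(0,\infty)$ to a continuous function $\psi_\infty(a)$, and $\psi(a)=\psi_\infty(a)+O(e^{-ma})$. By both relations, $\psi_\infty(2a)=\psi_\infty(3a)=\psi_\infty(a)$. The numbers $2^i3^j$, $i,j\in\mathbb Z$, are dense in $(0,\infty)$. So $\psi_\infty$ is a constant $c_0$, which does not depend on $m$.

It follows that $\wh R(a)-c_0\wh R'(a)=O(e^{-ma})$ for every $m<v_*$. By (F2), $R=c_0R'$ on $(0,v_*)$. The equality $Rb=R'b'$ now reads $R'(c_0b-b')=0$. By (F3) and right-continuity, $c_0b=b'$ on $[0,\infty)$. Evaluating at zero gives $c_0=1$. Thus $B'=B$, and $R'=R$ on $(0,v_*)$. The latter is equivalent to $s'A'=sA$ on $(0,v_*)$.
\end{proof}

\begin{example}
Let $B$ be a gamma law of shape $\alpha$, and let $u_*=0$, as for Poisson arrivals. Then $A$ has infinite support. Combining Example~\ref{ex-r}, Proposition~\ref{prop-PH} and Theorem~\ref{thm-inf} gives a complete answer. If $\alpha$ is not an integer, $\pi_r$ determines $(q,A,B)$ exactly when $2\le r\le\infty$. If $\alpha$ is an integer, it does so exactly when $r=\infty$.
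\end{example}

\section{Concluding Remarks}\label{sec-end}

Three questions are left open. The first is whether condition \eqref{eq-cramer} can be removed for unbounded service times. With finitely many servers and heavy-tailed service, Theorem~\ref{thm-r} gives information only when $B$ is known. The second concerns infinitely many servers with $u_*>0$ and $v_*<\infty$, where we have examples of non-uniqueness but no classification. The third concerns dependent pairs $(U_n,V_n)$. These are allowed in \cite{HPSS}, whereas our proofs use independence.

\section{Appendix: Proofs of the Analytic Lemmas}\label{sec-app}

\begin{proof}[Proof of Lemma~\ref{lem-gap}]
Let $g$, $\beta_1$ and $\beta_2$ be the Laplace transforms of the laws of $G$, $V$ and $V'$. Taking expectations of $\cos(t\,\cdot)$ in the hypothesis gives
\[
\Re\Big(g(it)\,\overline{\big(1-\beta_j(it)\big)}\Big)=0,\qquad t\in\RR,\quad j=1,2 .
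\]
By (F1), $g(it)\ne0$ for almost every $t$. Also $\Re(1-\beta_j)>0$ on $\{\Re z>0\}$, and on the imaginary axis outside a countable set. So for almost every $t$, the arguments of $1-\beta_1(it)$ and $1-\beta_2(it)$ lie in $(-\pi/2,\pi/2)$ and differ by a multiple of $\pi$. They are therefore equal.

The functions $\arg(1-\beta_j)$ are bounded and harmonic on $\{\Re z>0\}$. Their boundary values agree almost everywhere, so they coincide. Hence the analytic function $(1-\beta_1)/(1-\beta_2)$ is real, and therefore constant. Since $V,V'>0$, it tends to $1$ as $z\to+\infty$. Thus $\beta_1=\beta_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-pole}]
Let $D\ne0$ annihilate $f$, and write $\lambda=\lambda(f)$. Multiply $Df=0$ by $e^{zx}$ and integrate over $x\ge0$. For $0<\Re z<\lambda$, Fubini's theorem gives
\begin{equation}\label{eq-K}
\wh D(z)I_f(z)=K(z),\qquad K(z):=\int D(dt)\int_0^te^{-z(t-y)}f(y)\,dy .
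\end{equation}
The function $K$ is analytic on $\{\Re z>0\}$ and bounded there by $\|D\|I_f(0)<\infty$.

Suppose that $\lambda=\infty$. For $a,m>0$ we have $I_f(a)\ge f(m+1)e^{ma}$. Then \eqref{eq-K} gives $\wh D(a)=O(e^{-ma})$ for every $m$, so $D=0$ by (F2). This contradiction shows that $\lambda<\infty$.

Now $K/\wh D$ continues $I_f$ meromorphically to a neighborhood of $\lambda$. By (F4), $\lambda$ is a singular point, so it is a pole. Letting $z\uparrow\lambda$ in \eqref{eq-K} gives $\wh D(\lambda)=0$.
\end{proof}

\end{document}
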